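# How Much Belief Can the Partial Knowledge of the Probabilities Induce?

Claude

*Autonomous unpublished manuscript*

### Abstract:

An outcome is drawn among $n$ possibilities according to a partly known probability function. We consider all belief functions that reproduce the probabilities when these are fully known, and ask how much belief they can guarantee to an event on which the odds are at least $d$ to 1. We give a formula that is exact up to a factor $1+O(d^{-1/10})$, uniformly in $n$. A belief bounded away from zero requires odds of order $n$, and these suffice, whereas the construction of Dempster and Smets needs odds of order $n^2$. The smallest factor by which plausibility must be allowed to exceed upper probability is $n-(1+o(1))\sqrt{2n\ln n}$.

## 1. INTRODUCTION.

1) Smets (1994) studies the beliefs of an agent, called You, who knows only that a chance set-up is governed by some probability function in a set $\mathcal P$. He starts from Hacking's (1965) principle: when the probabilities are known, the beliefs equal them. Two further requirements lead him to one particular belief function. It is in general smaller than the lower probability, and he asks why the two should agree. We ask the next question: **how close can they be, if only Hacking's principle is imposed?**

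Take an urn with balls of 100 colours. You learn only that the odds are at least 200 to 1 that the next ball has one of 50 given colours. The construction of Smets, extended to 100 outcomes, gives this event a belief of about $0.000014$. Is the principle to blame, or the further requirements?

2) Here the further requirements are to blame. We construct a belief function that obeys the principle and gives more than $0.748$ to every event with these odds. None can give $0.754$ to all of them. With odds of 19 to 1 the principle itself is to blame. Whatever belief function is adopted, some event known to have probability at least $0.95$ receives a belief below $10^{-13}$.

Theorem 1 determines the best guarantee asymptotically, over the whole range of frame sizes. Theorem 2 determines the best ratio between plausibility and upper probability. Theorem 3 shows what can be gained by attending to fewer events.

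3) The construction of Smets coincides with the "structure of the second kind" of Dempster (1966), whose computation is studied by Jacob et al. (2021). The freedom in choosing such a structure is a standing criticism of the approach (Cuzzolin 2026). Our impossibility results hold for every choice, and we know of no earlier quantitative bound of that kind for these beliefs.

The same objects occur as simultaneous couplings of probability distributions. Kleinberg and Tardos (2002) and Angel and Spinka (2019) bound the chance that finitely many given distributions produce different outcomes. We need all the distributions in a half-space to produce outcomes inside one event. They may have disjoint supports, so those bounds do not apply. The closest combinatorial work is that of Frankl and Pach (1984) and Füredi and Tuza (1985) on disjointly representable sets. Borrowed tools are credited where they are used.

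## 2. THE BELIEFS ALLOWED BY HACKING'S PRINCIPLE.

Let $\Omega$ have $n\ge2$ points and let $\mathbb P_\Omega$ be the set of probability functions on it. Smets (1994, eq. 2.3) deduces from the principle that each focal element in $\mathbb P_\Omega\times\Omega$ attaches one outcome to each $P$. Accordingly, a **structure** is a family $(f_P)_{P\in\mathbb P_\Omega}$ of $\Omega$-valued random variables on one probability space, subject to a single requirement.

**Requirement 1:** $\Pr(f_P\in X)=P(X)$ for all $P\in\mathbb P_\Omega$ and $X\subseteq\Omega$.

The random focal element is the graph of $P\mapsto f_P$. Conditioning on $\mathcal P$ and marginalizing on $\Omega$ gives
$$bel(A\mid\mathcal P)=\Pr(f_P\in A\text{ for all }P\in\mathcal P),\qquad pl(B\mid\mathcal P)=1-bel(\overline B\mid\mathcal P).$$
Inner measure is used if the event is not measurable. For non-empty $\mathcal P$, Requirement 1 gives $bel\le P_*$ and $pl\ge P^*$, where $P_*$ and $P^*$ are the lower and upper probabilities of $\mathcal P$. Choosing at random among finitely many structures gives a structure, whose beliefs are the corresponding averages.

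Throughout, $B=\overline A$, $k=|A|$ and $r=|B|$. We write $bel(A;\varepsilon)$ and $pl(B;\varepsilon)$ for the values obtained with $\mathcal P=\{P:P(B)\le\varepsilon\}$. When this set is empty, the definition gives the harmless value $bel=1$.

Odds of at least $d$ to 1 on $A$ correspond to $\varepsilon=1/(d+1)$. For integers $d\ge1$, the best guarantee is
$$\beta(n,d)=\sup_{\text{structures}}\ \min_{A\subseteq\Omega}\ bel\Big(A;\frac1{d+1}\Big).$$
Put
$$\Phi(n,d)=\min_{0\le R\le n}\frac{\binom{R+d}{d}}{\sum_{i\le R}\binom ni},\qquad 
\Psi(n,d)=\min\Big\{\Phi(n,d),\ \max\Big(\frac12,\ 1-\frac{n-1}{2(d+1)}\Big)\Big\}.$$

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge2$ and $d\ge2$,*
$$\max\big(c_1,\ 1-c_2d^{-1/10}\big)\,\Psi(n,d)\ \le\ \beta(n,d)\ \le\ \Psi(n,d).$$
*Moreover $\beta(n,1)=1/\binom n{\lfloor n/2\rfloor}$.*

A structure has **factor** $C$ if $pl(B\mid\mathcal P)\le C\,P^*(B)$ for all $B$ and all non-empty $\mathcal P$. Since $pl$ increases with $\mathcal P$, this is equivalent to $pl(B;\varepsilon)\le C\varepsilon$ for all $B$ and $\varepsilon$. Let $C_n$ be the infimum of the possible factors.

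**Theorem 2.** $C_n=n-(1+o(1))\sqrt{2n\ln n}$.

## 3. THREE STRUCTURES.

Let $E_x$ ($x\in\Omega$) be standard exponential variables, let $U,V$ be uniform on $(0,1)$, and let $I$ be uniform on $\Omega$, all independent. Recall that, for non-negative weights $w_x$ not all zero, the maximizer of $w_x/E_x$ has law proportional to $w$. Ties are broken by a fixed order. The **quantile** of $P$ along a list of the points is the first point at which the cumulated probability reaches $U$. It has law $P$.

1) **The structure of Dempster and Smets.** Here $f_P$ maximizes $P(x)/E_x$. The normalized vector $E$ is the uniform point $q$ that labels the focal elements in Smets (1994).

Let $k,r\ge1$ and $P(B)\le\varepsilon<1$. The largest ratio in $A$ is at least $(1-\varepsilon)/\sum_AE_x$, and the largest in $B$ is at most $\varepsilon/\min_BE_x$. One $P$ attains both bounds. As $\min_BE_x$ is exponential with rate $r$,
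$$bel(A;\varepsilon)=\Pr\Big(\min_BE_x>\frac{\varepsilon}{1-\varepsilon}\sum_AE_x\Big)=\Big(1+\frac{r\varepsilon}{1-\varepsilon}\Big)^{-k}.\tag{3.1}$$
This is at least $(1-r\varepsilon)_+^k\ge1-kr\varepsilon$, with equality to first order at $\varepsilon=0$. So the smallest factor of this structure is $\lfloor n^2/4\rfloor$. At odds $d$ to 1 the belief is $(1+r/d)^{-k}$.

2) **The anchored structure.** Let $f_P=I$ if $V\le nP(I)$. Otherwise let $f_P$ maximize $(P(x)-1/n)/E_x$. The maximum is then positive, because $P(I)<1/n$.

The first step selects $x$ with probability $\min(P(x),1/n)$. The second is reached with probability $\sum_y(P(y)-1/n)_+$, so it selects $x$ with probability $(P(x)-1/n)_+$. Requirement 1 therefore holds. A point of probability at most $1/n$ can only be selected in the first step. Hence
$$pl(B;\varepsilon)\le\Pr(I\in B,\ V\le n\varepsilon)=r\varepsilon\qquad(\varepsilon\le1/n).\tag{3.2}$$
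In particular this structure has factor $n$. Its cells $\{P:f_P=x\}$ are convex, as in the construction of Smets.

3) **The sorted structure.** Let $f_P$ be the quantile of $P$ along the list of points by increasing probability. Suppose $f_P\in B$ and $P(B)\le\varepsilon$. Every point up to $f_P$ has probability at most $\varepsilon$, so $U\le P(B)+k\varepsilon$. Hence
$$pl(B;\varepsilon)\le(k+1)\varepsilon.\tag{3.3}$$

The anchored structure is good when $B$ is small, and the sorted one when $B$ is large. Their equal mixture satisfies, for every $B$,
$$pl(B;\varepsilon)\le\frac{n+1}2\,\varepsilon\qquad(\varepsilon\le1/n).\tag{3.4}$$

## 4. THE LIMITS OF EVERY STRUCTURE.

A family $\mathcal B$ of subsets of $\Omega$ **isolates** a set $S$ if for each $x\in S$ some $B\in\mathcal B$ satisfies $B\cap S=\{x\}$. Its **breadth** is the largest size of an isolated set.

A cover of $X$ is **minimal** if no member can be dropped. Each member then has a private point in $X$, lying in no other member, and these points form an isolated set. So a minimal cover has at most $|X|$ members, and at most $b$ members from any family of breadth $b$.

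We use two published results.

- (Pajor 1985.) A family has at most as many members as there are sets that it shatters. It shatters $S$ if every subset of $S$ is the intersection of $S$ with a member. A shattered set is isolated.
- (Frankl 1982, Kalai 1984.) Suppose $|B_i|\le R$, $|Z_i|\le d$ and $B_i\cap Z_i=\emptyset$ for $1\le i\le M$, and $B_j\cap Z_i\ne\emptyset$ whenever $j<i$. Then $M\le\binom{R+d}d$.

The next bound is due to Füredi and Tuza (1985). We recall the argument.

**Lemma 1.** *A family of breadth at most $d$ has at most $\binom{R+d}d$ members of size at most $R$.*

*Proof.* List these members as $B_1,B_2,\dots$ by non-increasing size. No earlier member is contained in $B_i$, so there is a minimal set $Z_i$ that avoids $B_i$ and meets every earlier member. Minimality makes $Z_i$ isolated, so $|Z_i|\le d$. Apply the second result. ∎

**Proof of the upper bounds in Theorem 1.** Fix a structure and let $\varepsilon=1/(d+1)$. For each $B$, choose an event of probability $bel(\overline B;\varepsilon)$ on which $f_P\notin B$ for all $P$ with $P(B)\le\varepsilon$. Let $\mathcal G$ be the random family of those $B$ whose event occurs. Let $\beta_0$ be the minimum of these probabilities.

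Let $P$ be uniform on a set $S$ of $d+1$ points. If $\mathcal G$ isolates $S$, then $f_P\notin S$, which has probability zero. So $\mathcal G$ has breadth at most $d$ almost surely. Taking expectations in Lemma 1 gives
$$\beta_0\sum_{i\le R}\binom ni\le\binom{R+d}d$$
for every $R$. Thus $\beta_0\le\Phi$.

Now fix a point $x$, and let $\mathcal G_x$ consist of the members of $\mathcal G$ that omit $x$. For $S\subseteq\Omega\setminus\{x\}$ with $|S|\le d$, let $P$ put mass $\varepsilon$ on each point of $S$ and the rest on $x$. If $\mathcal G_x$ isolates $S$, then $f_P\notin S$, which has probability $1-|S|\varepsilon$. Larger sets are almost surely not isolated. Pajor's theorem gives
$$2^{n-1}\beta_0\le\mathbb E|\mathcal G_x|\le\sum_{S\subseteq\Omega\setminus\{x\}}(1-|S|\varepsilon)_+ .$$
So $\beta_0\le\mathbb E(1-\varepsilon N)_+$, where $N$ is binomial with parameters $n-1$ and $1/2$. This bound equals $1-(n-1)\varepsilon/2$ for $n\le d+2$. It equals $1/2$ at $n=d+2$ and is non-increasing in $n$. Thus $\beta_0\le\Psi$.

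For $d=1$, the family $\mathcal G$ is a chain. It has at most one member of size $\lfloor n/2\rfloor$, so $\beta_0\le1/\binom n{\lfloor n/2\rfloor}$. ∎

The last bound is attained by the quantile along a uniformly random list. Indeed, for $0<k<n$, the event $A$ is supported when it is an initial segment and $U\le1/2$, or a final segment and $U>1/2$. This has probability $1/\binom nk$.

## 5. FROM FAMILIES OF SETS TO STRUCTURES.

We now reverse the argument. We first choose the family $\mathcal G$ and then build a structure around it. Say that $X$ is **$j$-covered** if it has a minimal cover by at least $j$ members of $\mathcal G$.

**Lemma 2.** *Let $\varepsilon=1/(d+1)$, and let $\mathcal G$ be a random family such that*
$$\Pr(X\text{ is }j\text{-covered})\le1-j\varepsilon\qquad(X\subseteq\Omega,\ 1\le j\le d+1).\tag{5.1}$$
*Then some structure has $bel(\overline B;\varepsilon)\ge\Pr(B\in\mathcal G)$ for every $B$.*

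*Proof.* Fix $P$, and let $D$ be the union of the members $B$ of $\mathcal G$ with $P(B)\le\varepsilon$. Let $P(X)>0$ and $j=\lceil P(X)/\varepsilon\rceil$. If $X\subseteq D$, a minimal cover of $X$ by these members uses at least $j$ of them. So (5.1) gives
$$P(X)\le j\varepsilon\le\Pr(X\text{ meets }\overline D).$$
This is the condition of the marriage theorem in its probabilistic form (Strassen 1965). Hence $\mathcal G$ can be coupled with a point of law $P$ that lies in $\overline D$.

Discard the values of $\mathcal G$ that have probability zero. Let $f_P$ be the quantile of the conditional law of that point given $\mathcal G$, with $U$ independent of $\mathcal G$. Do this for every $P$, using the same $\mathcal G$ and $U$. Whenever $B\in\mathcal G$, we have $f_P\notin B$ for all $P$ with $P(B)\le\varepsilon$. ∎

For the rest of this section let $n>d\ge2$, and put
$$s=n-d+1,\qquad u_r=\binom{r+d}d,\qquad v_r=\sum_{i\le r}\binom ni,\qquad \phi(r)=\frac{u_r}{v_r},\qquad g(r)=\frac{\binom{r+d-1}r}{\binom nr},$$
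with $u_{-1}=v_{-1}=0$. Since $g(r)=(u_r-u_{r-1})/(v_r-v_{r-1})$, the number $\phi(r)$ is a weighted mean of $g(0),\dots,g(r)$. Also
$$\frac{g(r)}{g(r-1)}=\frac{d+r-1}{n-r+1}=1-\frac{s+1-2r}{n-r+1}.\tag{5.2}$$
So $g$ decreases up to $s/2$ and increases afterwards. The factorial expression of $g$ shows that $g(r)=g(s-r)$ for $0\le r\le s$. In particular $g(0)=g(s)=1$, and $g<1$ in between.

We need the estimates
$$e^{-s^2/(4d)}\le\min_r g(r)\le\Phi\le e^{-\lfloor(n-d)^2/4\rfloor/n}.\tag{5.3}$$
For the first, (5.2) gives $1/g(r)\le\exp(r(s-r)/d)$ when $r\le s/2$. For the last, take $R=\lfloor(n-d)/2\rfloor$ in
$$\Phi\le\frac{u_R}{\binom nR}=\prod_{i=1}^R\Big(1-\frac{s-2i}{n+1-i}\Big)\le e^{-R(n-d-R)/n}.$$

List the points of $\Omega$ in a uniformly random order. Write $[j]$ for the set of the first $j$ points, with $[j]=\Omega$ if $j\ge n$. Define
$$\mathcal L=\{B:\ B\subseteq[\,|B|+d-1\,]\}.$$
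A member of $\mathcal L$ omits fewer than $d$ points before its last point. It therefore cannot isolate the last point of a set of $d+1$ points. So $\mathcal L$ has breadth at most $d$, and
$$\Pr(B\in\mathcal L)=\min(1,g(r)).\tag{5.4}$$

The family $\mathcal L$ favours some sizes over others. The next lemma corrects this by cutting it at a random size. The use of a Turán system at that size follows Frankl and Pach (1984), and the colouring is in the manner of Kim and Roush (1983).

**Lemma 3.** *There is a random family $\mathcal M$ of breadth at most $d$ such that $\Pr(B\in\mathcal M)\ge\alpha_d\Phi$ for every $B$. Here $\alpha_d>0$ depends only on $d$, and $\alpha_d=1-O(d^{-1/2})$.*

*Proof. The random size.* Let $R^*$ be the least $R$ with $g(R+1)>\phi(R)$. Since $\phi(s-1)<1=g(s)$, we have $R^*\le n-d$.

For $R<R^*$ we have $g(R+1)\le\phi(R+1)\le\phi(R)$. Hence $\phi$ is non-increasing up to $R^*$, and $g(R^*)\le\phi(R^*)<g(R^*+1)$. So $g$ increases from $R^*$ on. It follows that $\phi(R^*)=\Phi$, and that $g(r)>\Phi$ for $r>R^*$. Choose $T\in\{0,\dots,R^*\}$, independently of the order, with
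$$\Pr(T\le r)=\Phi/\phi(r).$$

*The colouring.* Let $\ell=\lceil\sqrt d\,\rceil$, and give the points independent uniform colours modulo $\ell$. Call a set of $d$ points **admissible** if it contains every colour and its colours have a non-zero sum. The probability $\alpha_d$ of this is positive for $d\ge2$, and
$$\alpha_d\ge1-1/\ell-\ell(1-1/\ell)^d=1-O(d^{-1/2}).$$
Every set of $d+1$ points has a subset of $d$ points that is not admissible. If a colour is missing, any subset will do. Otherwise, delete a point whose colour equals the total sum.

*The family.* Let $\mathcal M$ consist of

- the members of $\mathcal L$ with more than $T$ points;
- the sets $[T+d]\setminus Y$, for admissible $Y\subseteq[T+d]$.

Suppose $\mathcal M$ isolates a set $S$ of $d+1$ points. The member that isolates the last point is not in $\mathcal L$. It is therefore of the second kind, and $S\subseteq[T+d]$. A member of the first kind omits at most $d-1$ points of $[T+d]$, so it isolates no point of $S$. Hence all the sets $S\setminus\{x\}$ are admissible, which is impossible. The breadth is thus at most $d$.

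If $r>R^*$, then $\Pr(B\in\mathcal M)=\min(1,g(r))\ge\Phi$. If $r\le R^*$, then
$$\begin{aligned}\binom nr\Pr(B\in\mathcal M)&=\alpha_d\Pr(T=r)\,u_r+\Pr(T<r)\,(u_r-u_{r-1})\\
&\ge\alpha_d\big[\Pr(T\le r)\,u_r-\Pr(T\le r-1)\,u_{r-1}\big]\\
&=\alpha_d\,\Phi\,(v_r-v_{r-1})=\alpha_d\,\Phi\binom nr.\qquad∎\end{aligned}$$

## 6. THE BEST GUARANTEE.

We prove the lower bound of Theorem 1 for $d\ge2$. Let $\varepsilon=1/(d+1)$.

**Case 1: $n\le d+1$.** By (3.4),
$$\beta\ge1-\frac{n-1}2\varepsilon-\varepsilon\ge(1-2\varepsilon)\Psi.$$

From now on $n\ge d+2$, so that $\Psi=\min(1/2,\Phi)$. Taking $\mathcal G=\mathcal M$ with probability $\varepsilon$, and the empty family otherwise, satisfies (5.1). Hence $\beta\ge\varepsilon\alpha_d\Phi$. This settles every bounded range of $d$. It remains to prove $\beta\ge(1-O(d^{-1/10}))\Psi$ when $d$ exceeds an absolute constant.

Put $\eta=d^{-1/10}$ and $m=\lceil nd^{-4/5}\rceil$. Let $\mathcal K$ consist of the members of $\mathcal M$ contained in $[n-m]$. Leaving the last $m$ points uncovered makes large sets hard to cover. For $|X|\ge j>\eta(d+1)$,
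$$\Pr(\mathcal K\text{ covers }X)\le(1-m/n)^j\le e^{-d^{1/10}}\le\eta\varepsilon/2.\tag{6.1}$$
It costs little for small $B$:
$$\Pr(B\in\mathcal K)\ge\alpha_d\Phi\ \text{ if }r\le n-m-d,\qquad \Pr(B\in\mathcal K)\ge(1-rm/n)\,\alpha_d\Phi\ \text{ always}.\tag{6.2}$$
The first inequality holds because a member of $\mathcal M$ of size $r$ lies in $[r+d]$. For the second, condition on $T\le r$ and on the value of $T$. Membership in $\mathcal M$ is then an event $B\subseteq[i]$, together with, when $r=T$, a colour condition of probability $\alpha_d$ given the order. The events $B\subseteq[i]$ and $B\subseteq[n-m]$ are nested, hence positively correlated. The latter has probability at least $1-rm/n$.

In both remaining cases, $\mathcal G$ will be empty with probability at least $\eta$, which gives (5.1) for $j\varepsilon\le\eta$. No minimal cover will have more than $d$ members, which gives (5.1) for $j=d+1$. So we need only check the range $\eta(d+1)<j\le d$, for sets with $|X|\ge j$. In that range $1-j\varepsilon\ge\varepsilon$.

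**Case 2: $d+2\le n\le d+d^{3/5}$.** Let $h=\lceil d^{7/10}\rceil$, and let $J$ be an independent uniform variable on $\{0,\dots,d\}$. Define
$$\mathcal H_1=\{B:\ |\overline B|<d-h,\ B\text{ omits the last point}\},\qquad\mathcal H_2=\{B:\ |\overline B|<J\}.$$
Let $\mathcal G$ be empty with probability $\eta$. Otherwise let it be $\mathcal K\cup\mathcal H_1$ or $\mathcal K\cup\mathcal H_2$, with equal probabilities.

A minimal cover that contains $B$ has at most $|\overline B|+1$ members, because the other private points lie outside $B$. In particular no minimal cover has more than $d$ members. There are three ways for $X$ to be $j$-covered.

- The cover uses only $\mathcal K$. By (6.1) this has probability at most $(\eta/2)(1-j\varepsilon)$.
- It uses a member of $\mathcal H_2$. Then $J\ge j$, which has probability $1-j\varepsilon$.
- It uses a member of $\mathcal H_1$. Then $j\le d-h$, and $X$ omits the last point, since no member of $\mathcal K\cup\mathcal H_1$ contains it. This has probability at most
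$$\frac{n-j}n\le(1-j\varepsilon)\,\frac{n-j}{d+1-j}\le(1-j\varepsilon)\Big(1+\frac{n-d}h\Big)\le(1+\eta)(1-j\varepsilon).$$

The total is at most
$$(1-\eta)\Big(\frac\eta2+\frac12+\frac{1+\eta}2\Big)(1-j\varepsilon)\le1-j\varepsilon,$$
so (5.1) holds.

If $k=|\overline B|<d-h$, then
$$\Pr(B\in\mathcal G)\ge\frac{1-\eta}2\Big(\frac kn+\frac{d-k}{d+1}\Big)\ge\frac{1-\eta}2\cdot\frac dn=\frac{1-O(\eta)}2.$$
Otherwise $r\le n-d+h\le3d^{7/10}$, so $rm/n\le6\eta$. Then (6.2) gives $\Pr(B\in\mathcal G)\ge(1-O(\eta))\Phi$. Lemma 2 concludes this case.

**Case 3: $n>d+d^{3/5}$.** Let $\mathcal G$ be $\mathcal K$ with probability $1-2\eta$, $\mathcal L$ with probability $\varepsilon/2$, and empty otherwise. In the range to be checked, $X$ is $j$-covered with probability at most $\eta\varepsilon/2+\varepsilon/2\le\varepsilon$. So (5.1) holds.

If $r\le n-m-d$, then (6.2) gives $\Pr(B\in\mathcal G)\ge(1-O(\eta))\Phi$.

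The other sizes satisfy $r\ge s-m$. We have $m\le(s+d)d^{-4/5}+1$ and $s>d^{3/5}$, so $m/s\to0$ uniformly as $d\to\infty$. By (5.4) and the symmetry of $g$,
$$\Pr(B\in\mathcal G)\ge\frac\varepsilon2\,g(m).$$
We show that this is at least $\Phi$. Let $R=\lfloor s/4\rfloor$, so that $R-m\ge s/8$. Up to $R$, each ratio (5.2) is at most $1-s/(2n)$. Hence
$$\Phi\le\frac{u_R}{\binom nR}=\frac{R+d}d\,g(R)\le\frac nd\,e^{-s^2/(16n)}g(m).$$
Considering $d\ge n/2$ and $d<n/2$ separately gives $s\ge(n/2)^{3/5}$, so $s^2/n\ge n^{1/5}/3$. For large $d$, the exponential is therefore at most $1/(4n)$, and $\Phi\le g(m)/(4d)\le\varepsilon g(m)/2$. Lemma 2 completes the proof of Theorem 1. ∎

Three properties follow.

1) Let $d\to\infty$ and $n/d\to y$. Then $\beta\to1-y/2$ if $y<1$, by (3.4) and the upper bound. If $y>1$, then $\beta\to0$, by (5.3). The guarantee decreases linearly to one half and then collapses.

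2) The collapse takes place in a window of width $\sqrt d$. If $(n-d)/\sqrt d\to x>0$, then (5.3) gives
$$\beta(n,d)\to\min\big(1/2,\ e^{-x^2/4}\big).$$

3) For fixed $d\ge2$, the guarantee has exact order $n^d2^{-n}$. For the upper bound take $R=n$. For the lower bound, $\phi(R)\ge\binom{R+d}d2^{-n}$ when $R\ge n/4$, and $\phi(R)\ge1/v_R\ge2^{-0.9n}$ when $R<n/4$.

The urn of the introduction is covered by (3.1), (3.4) and the upper bound of Theorem 1. For $d=19$, take $R=40$.

## 7. PLAUSIBILITY AND UPPER PROBABILITY.

We prove Theorem 2. A single structure must now serve all values of $\varepsilon$. Throughout, $n$ is large.

**Lower bound.** A structure with factor $C$ gives $\beta(n,d)\ge1-C/(d+1)$. Hence $C\ge(d+1)(1-\Phi)$. Take $d=n-2\lceil\sqrt{(n\ln n)/2}\,\rceil$. By (5.3), $\Phi\le n^{-1/2}$, and so
$$C_n\ge n-\sqrt{2n\ln n}-\sqrt n-1.$$

**Upper bound.** Fix $\theta\in(0,1/2)$ and put
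$$\sigma=\lfloor(1-\theta)\sqrt{2n\ln n}\rfloor,\qquad d=n-\sigma,\qquad t=(1-2\theta)\sigma,\qquad C=n-t.$$
We construct a structure with factor $C$. As $\theta$ is arbitrary, this suffices.

Draw the family $\mathcal L$ of Section 5. Given $P$, let $D$ be the union of the members $B$ of $\mathcal L$ with $P(B)<1/C$ and of the singletons of probability less than $\theta/n$. Each point of $D$ has probability less than $1/C$. A minimal cover of $D$ by these sets has at most $n$ members, of which at most $d$ come from $\mathcal L$. Therefore
$$z:=P(D)\le\frac dC+\frac{\sigma\theta}n\le1-\frac{\theta\sigma}n.$$

We claim that $(1-Cz/n)^2\le1-z$. This holds at $z=0$. At $z=1-\theta\sigma/n$ the left side is at most $(\sigma/n)^2\le\theta\sigma/n$. It holds in between by convexity. So there is a $\lambda\in[0,C]$, depending on $P$ and the order, with
$$(1-\lambda z/n)^2=1-z.$$

We now make two rounds of the rejection sampling of Kleinberg and Tardos (2002). Draw independent copies $(I_1,V_1)$ and $(I_2,V_2)$ of $(I,V)$. Accept $I_i$ if $I_i\in D$ and $V_i\le\lambda P(I_i)$. Let $f_P$ be the first accepted point. If there is none, let $f_P$ be a quantile of $P(\cdot\mid\overline D)$.

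Given the order, each round accepts with probability $\lambda z/n$. So some point is accepted with probability $z$, and it then has law $P(\cdot\mid D)$. Requirement 1 holds. This auxiliary structure has two properties.

(i) *It satisfies $pl(B;\varepsilon)\le n\varepsilon/\theta$.* This is trivial for $\varepsilon\ge\theta/n$. For smaller $\varepsilon$, the condition $P(B)\le\varepsilon$ implies $B\subseteq D$. Then $f_P\in B$ requires $\min(V_1,V_2)\le n\varepsilon$, which has probability at most $2n\varepsilon$.

(ii) *If $\varepsilon<1/C$ and $r\le n/2$, then*
$$bel(\overline B;\varepsilon)\ge\Pr(B\in\mathcal L,\ I_1\notin B,\ I_2\notin B)\ge\tfrac14e^{-(\sigma+1)^2/(4d)}=n^{-(1-\theta)^2/2+o(1)}.$$
Indeed, on this event $P(B)\le\varepsilon$ implies $B\subseteq D$, and neither candidate is in $B$. The estimate comes from (5.3) and (5.4).

Give weight $\theta/4$ to the auxiliary structure. Share the remaining weight equally between the anchored and the sorted structures. We check that $pl(B;\varepsilon)\le C\varepsilon$.

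- For $\varepsilon\ge1/C$ there is nothing to prove.
- For $\varepsilon\le1/n$, (3.4) and (i) give $pl(B;\varepsilon)\le(n+1)\varepsilon/2+n\varepsilon/4\le C\varepsilon$.
- For $1/n<\varepsilon<1/C$ we have $C\varepsilon\ge1-t/n$. It suffices to show $bel(\overline B;\varepsilon)\ge t/n=n^{-1/2+o(1)}$. If $r\le n/2$, this follows from (ii). If $r>n/2$, then by (3.3) the sorted structure alone contributes at least $\frac7{16}\big(1-(n/2+1)/C\big)\ge\frac15$. ∎

## 8. RESTRICTED FAMILIES OF EVENTS.

You may care only about the plausibilities of the events in a family $\mathcal B$. Define $C(\mathcal B)$ as $C_n$ was defined, but with $B$ restricted to $\mathcal B$.

**Theorem 3.**

*(a) If $\mathcal B$ has breadth $b\ge1$, then $b/2\le C(\mathcal B)\le b$. Neither constant can be improved.*

*(b) Some structure satisfies $pl(B\mid\mathcal P)=P^*(B)$ for all $B\in\mathcal B$ and all non-empty $\mathcal P$ if and only if $\Omega$ can be ordered so that every $B\in\mathcal B$ is an initial or a final segment.*

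*Proof of (a).* Define the depth of $x$ as $\min\{P(B):x\in B\in\mathcal B\}$, with $\min\emptyset=\infty$. Let $f_P$ be the quantile along the list by increasing depth. The points of depth at most $\varepsilon$ are covered by at most $b$ sets of probability at most $\varepsilon$. So $f_P\in B$ and $P(B)\le\varepsilon$ imply $U\le b\varepsilon$. This proves the upper bound.

For the lower bound, let $B_1,\dots,B_b$ isolate the points $x_1,\dots,x_b$, and consider a structure with factor $C\ge1$ on $\mathcal B$. For each $i$ and each rational $\varepsilon\in[0,1)$, choose an event of probability at least $1-C\varepsilon$ on which $f_P\notin B_i$ whenever $P(B_i)\le\varepsilon$. Let $t_i$ be the supremum of the $\varepsilon$ whose event occurs, or 0 if there is none. Then $\mathbb E\,t_i\ge1/(2C)$.

If $\sum t_i>1$, there is a rational $P$ on $\{x_1,\dots,x_b\}$ with $P(x_i)<t_i$ at every point of its support. Then $f_P$ lies outside that support. There are countably many such $P$, so this has probability zero. Hence $b/(2C)\le1$.

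The family of all events has breadth $n$, so the constant 1 is sharp by Theorem 2. The singletons also have breadth $n$. For even $n$, split $\Omega$ into two fixed halves. List the first by increasing probability and then the second by decreasing probability, and take the quantile. If $f_P=x$, then $U\le nP(x)/2$ or $1-U\le nP(x)/2$, according to the half containing $x$. This gives factor $n/2$.

*Proof of (b).* The quantile along the given order proves sufficiency.

Conversely, let $\mathcal C$ consist of the members of $\mathcal B$ other than $\emptyset$ and $\Omega$, and of their complements. We may assume that it is non-empty. Apply the hypothesis to $\mathcal P=\{P,P'\}$. It shows that, for $B\in\mathcal C$, the events $f_P\in B$ and $f_{P'}\in B$ agree almost surely whenever $P(B)=P'(B)$. This has two consequences.

- *No two members $B,B'$ divide $\Omega$ into four non-empty parts.* Otherwise choose a point in each part. Let $P$ be uniform on the points in $B\cap B'$ and $\overline B\cap\overline{B'}$, and $P'$ on the other two. Then $f_P$ and $f_{P'}$ would almost surely lie in the same part, which is impossible.
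- *No three members $B_1,B_2,B_3$ are pairwise disjoint.* Otherwise choose $x_i\in B_i$, and let $P_{ij}$ be uniform on $\{x_i,x_j\}$. The event $f_{P_{ij}}\in B_i$ does not depend on $j$, up to null sets. The three resulting events would be pairwise complementary, which is impossible.

Let $M$ be a minimal member of $\mathcal C$ and let $x\in M$. By the first fact and minimality, every member containing $x$ contains $M$. If two such members $B,B'$ were incomparable, their union would be $\Omega$. Then $M,\overline B,\overline{B'}$ would be pairwise disjoint. So the members containing $x$ form a chain, and we order $\Omega$ along it. ∎

For example, let $\Omega$ be a product of $p$ finite ordered sets. Complements of boxes are unions of members of $2p$ chains, so they have breadth at most $2p$. One structure therefore satisfies
$$bel(A\mid\mathcal P)\ge1-2p\,(1-P_*(A))$$
for every box $A$ and every $\mathcal P$, however large the frame. The covering argument here is the one behind the strong centerpoints of Ashok, Azmi and Govindarajan (2014).

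## 9. CONCLUSIONS.

1) Under Hacking's principle, belief can always equal lower probability only on a chain of events and their complements. On the full frame, plausibility must sometimes exceed upper probability by a factor of almost $n$.

2) The factor $\lfloor n^2/4\rfloor$ of the classical construction is not forced by the principle, nor by the convexity of the cells. The anchored structure has convex cells and factor $n$, which is asymptotically optimal.

3) The mixture (3.4) is optimal to within $1/(d+1)$ for all $d\ge n-1$ at once. At lower odds, the structures used for Theorem 1 depend on $d$. We have not optimized the exponent $1/10$, and we do not know whether structures with convex cells can attain $\Psi$ asymptotically.

## REFERENCES.

Angel O. and Spinka Y. (2019) Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.

Ashok P., Azmi U. and Govindarajan S. (2014) Small strong epsilon nets. Computational Geometry 47.

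Cuzzolin F. (2026) Statistical inference with belief functions: a survey. arXiv:2605.07908.

Dempster A.P. (1966) New methods for reasoning towards posterior distributions based on sample data. Ann. Math. Statist. 37.

Frankl P. (1982) An extremal problem for two families of sets. European J. Combin. 3.

Frankl P. and Pach J. (1984) On disjointly representable sets. Combinatorica 4.

Füredi Z. and Tuza Z. (1985) Hypergraphs without a large star. Discrete Math. 55.

Hacking I. (1965) Logic of Statistical Inference. Cambridge University Press.

Jacob P.E., Gong R., Edlefsen P.T. and Dempster A.P. (2021) A Gibbs sampler for a class of random convex polytopes. J. Amer. Statist. Assoc. 116.

Kalai G. (1984) Intersection patterns of convex sets. Israel J. Math. 48.

Kim K.H. and Roush F.W. (1983) On a problem of Turán. In Studies in Pure Mathematics, Birkhäuser.

Kleinberg J. and Tardos É. (2002) Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. J. ACM 49.

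Pajor A. (1985) Sous-espaces $\ell_1^n$ des espaces de Banach. Hermann.

Smets P. (1994) Belief induced by the partial knowledge of the probabilities. Proc. 10th Conference on Uncertainty in Artificial Intelligence. arXiv:1302.6844.

Strassen V. (1965) The existence of probability measures with given marginals. Ann. Math. Statist. 36.
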